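# Transmetric Density Estimation with Arbitrary Known Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hovda (2016) obtained the convergence order 4/5, in any dimension, for densities whose level sets are known generalized spheres. That result concerns an approximation of the mean integrated squared error (MISE) that leaves out the bias near the center. We study the full MISE when the density is constant on the level sets of a known function $\rho$. This function need only be continuous, tend to infinity and have level sets of volume zero.

For bounded densities of Sobolev smoothness $s\ge1$, we prove a bound of order $2s/(2s+1)$ for every sample size, with the numerical factor 3 in every dimension. Under an integrability condition, the bound extends to $q$ transmetrics, with order $2s/(2s+q)$. For one transmetric, integer $s$, bounded densities and dimension at least two, we determine the exact asymptotic minimax constant for every such $\rho$. For a given profile of the density, concentric spheres have the largest local constant.

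Keywords: density estimation, transmetrics, convergence order, Pinsker constant, isoperimetric inequality

## 1. Introduction

For independent observations $X_1,\dots,X_n$ with density $f$ on $\mathbb R^m$, a kernel estimator has the form

$$\hat f(x)=n^{-1}\sum_{i=1}^nK(x,X_i).\tag{1}$$

Translation invariant kernels go back to Rosenblatt (1956) and Parzen (1962), and in several dimensions to Cacoullos (1966) and Epanechnikov (1969). With two derivatives, they give $\mathrm{MISE}(\hat f)=\mathbb E\int(\hat f-f)^2$ the convergence order $4/(4+m)$, meaning that it decays like $n^{-4/(4+m)}$. We measure smoothness as follows.

**Definition 1.1.** Let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and inner product of $L^2$. For $u$ in the Sobolev space $H^s(\mathbb R^m)$, put $\|u\|_s=\|(-\Delta)^{s/2}u\|$. For integer $s$ this equals $\|\nabla^su\|$, where $\nabla^su$ is the tensor of all derivatives of order $s$.

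**Definition 1.2.** The minimax risk of a class $\mathcal F$ of densities is $\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm{MISE}(\hat f)$, where the infimum is over all estimators.

Hovda (2014, 2016) proposed smoothing along known level sets of $f$. The main result of Hovda (2016), theorem 4.3, treats the level sets of $\sum_i|x_i-c_i|^{p_i}$. It gives the order 4/5 once the bias on a central region of fixed probability is discarded. It contains no minimax lower bound, and the MISE for several transmetrics is left open.

Elliptical and star-shaped densities were estimated by Stute and Werner (1991), Liebscher (2005), Battey and Linton (2014) and Liebscher and Richter (2016). Ryan and Derumigny (2024) expand the pointwise error for an elliptical generator and leave its MISE open. Xu and Samworth (2019) prove a dimension-free bound of order 4/5 in squared Hellinger distance, for log-concave densities whose superlevel sets are dilates of a known convex body. Tahmasebi and Jegelka (2023) obtain $L^2$ rates for densities on a compact manifold that are invariant under a Lie group. Composite functions $g\circ\rho$, with smoothness imposed separately on $g$ and $\rho$, are treated by Juditsky, Lepski and Tsybakov (2009) and Baraud and Birgé (2014). Several of these works allow unknown level sets, which we do not.

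Exact minimax constants for Sobolev classes originate with Pinsker (1980), and for densities with Efroimovich and Pinsker (1982) and Golubev (1991). We use Pinsker's filter and prior variances, and a local formulation in the style of Golubev.

In this paper, the level sets need not be smooth, convex, connected, similar to each other or orbits of a group. Smoothness is required only of $f$. The two main results are the following.

- Theorem 4.1 bounds the full MISE for every $n$ and any number of transmetrics.
- Theorems 4.2 and 4.3 give the exact local and global minimax constants, for one transmetric, $m\ge2$, integer $s$ and bounded densities.

To our knowledge, neither the order nor the constant was known for general level sets.

Section 2 defines the estimator and section 3 specializes to Hovda's transmetrics. The error is discussed in section 4, the proofs are collected in section 5, and section 6 concludes. The main notation is listed in table 1.

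Table 1. Notation

| Symbol | Meaning |
|---|---|
| $v_m$ | Volume of the Euclidean unit ball in $\mathbb R^m$ |
| $\sigma(t)=mv_mt^{m-1}$ | Area of the sphere of radius $t$ |
| $\rho$, $r$ | Contour function and its volume radius |
| $g$ | Profile of an associated function |
| $\langle F\rangle(t)$ | Mean of $F$ on the level set $\{r=t\}$ |
| $\mathcal H$ | Associated functions in $H^s$ |
| $E_\lambda$, $K_\lambda$ | Spectral projection and its kernel |
| $w$ | Shape weight |
| $J$, $J_w$ | The integrals $\int g$ and $\int gw$ |

## 2. Definition of the Estimator

**Definition 2.1.** A *contour function* is a continuous $\rho:\mathbb R^m\to\mathbb R$ that tends to infinity as $|x|\to\infty$ and whose level sets have volume zero. Its *volume radius* is

$$r(x)=\big(\mathrm{vol}\{\rho\le\rho(x)\}/v_m\big)^{1/m}.$$

The function $t\mapsto\mathrm{vol}\{\rho\le t\}$ is continuous and strictly increasing on the range of $\rho$. Hence $r$ is continuous, has the same level sets as $\rho$, and maps Lebesgue measure to $\sigma(t)\,dt$ on $(0,\infty)$. The conditional mean $\langle F\rangle$ of a function $F\ge0$ is defined almost everywhere by

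$$\int F(x)h(r(x))\,dx=\int_0^\infty\langle F\rangle h\,\sigma\,dt\qquad\text{for all Borel }h\ge0 .$$

**Definition 2.2.** Split $x$ into blocks $x_j\in\mathbb R^{m_j}$, $j=1,\dots,q$, each with a contour function and its volume radius $r_j$. A function $u$ is *associated* if $u(x)=g(r_1(x_1),\dots,r_q(x_q))$ almost everywhere, with $g$ continuous on $(0,\infty)^q$. We call $g$ the *profile*, and we always use this version of $u$.

Every continuous density that is associated in Hovda's sense with the pseudometrics $|\rho_j(x_j)-\rho_j(y_j)|$ is of this form. A fixed linear change of coordinates may be applied beforehand. We take $q=1$ except in definition 2.3 and theorem 4.1.

**Lemma 2.1.** *If $u=g\circ r\in H^1(\mathbb R^m)$ is associated, then $g$ is locally absolutely continuous, $g'^2\le\langle|\nabla u|^2\rangle$ almost everywhere, and*

$$g(t)^2\sigma(t)\le2\|u\|\,\|\nabla u\|\qquad(t>0).\tag{2}$$

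For spheres, (2) is the radial lemma of Strauss (1977). The extension uses the isoperimetric argument of Pólya and Szegő (1951), and $g$ need not be monotone.

Fix $s\ge1$ and let $\mathcal H$ be the space of associated functions in $H^s$. By (2), it is closed in $H^s$. Thus $\|u\|_s^2$ is a closed quadratic form with domain $\mathcal H$, and it defines a nonnegative self-adjoint operator on the $L^2$ closure of $\mathcal H$. Let $E_\lambda$ be the spectral projection of this operator for $[0,\lambda^{2s}]$, extended by zero on the orthogonal complement. Then

$$\|f-E_\lambda f\|\le\lambda^{-s}\|f\|_s\qquad(f\in\mathcal H).\tag{3}$$

For $u$ in the range of $E_\lambda$ we have $\|u\|_s\le\lambda^s\|u\|$. Hölder's inequality for the Fourier transform then gives

$$\|u\|_j\le\lambda^j\|u\|\qquad(0\le j\le s).\tag{4}$$

Let $(\phi_k)$ be an orthonormal basis of this range and put $K_\lambda(x,y)=\sum_k\phi_k(x)\phi_k(y)$. Since $K_\lambda(x,x)$ is the supremum of $u(x)^2$ over unit vectors in the range, (2) and (4) give

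$$K_\lambda(x,x)\le2\lambda/\sigma(r(x))\qquad(r(x)>0).\tag{5}$$

**Definition 2.3.** With $K_{j,\lambda}$ the kernel constructed in block $j$, the *spectral transmetric estimator* is

$$\hat f_\lambda(x)=n^{-1}\sum_{i=1}^n\prod_{j=1}^qK_{j,\lambda}(x_j,X_{i,j}).$$

This is an estimator of type (1), with bandwidth $1/\lambda$. Like Hovda's, it uses a product of kernels that are constant on level sets.

The exact constant will involve the gradient of $r$. Although $r$ is only continuous, the gradient exists where it is needed.

**Lemma 2.2.** *Let $s$ be a positive integer and let $(u_j)$ be dense in $\mathcal H$, with profiles $g_j$. Let $D$ be the set of $t>0$ at which some $g_j$ has a finite nonzero derivative. Then $r$ has partial derivatives almost everywhere on $r^{-1}(D)$, and*

$$1\le\langle|\nabla r|^2\rangle^s\le\langle|\nabla r|^{2s}\rangle<\infty\quad\text{almost everywhere on }D.$$

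*For every $u=g\circ r\in\mathcal H$, we have $g'=0$ almost everywhere outside $D$, and $\nabla u=g'(r)\nabla r$ almost everywhere on $r^{-1}(D)$.*

In particular, up to null sets, $D$ does not depend on the dense sequence.

**Definition 2.4.** The *shape weight* is $w=\langle|\nabla r|^{2s}\rangle^{-1/(2s)}$ on $D$ and $w=0$ elsewhere.

It depends only on the level sets and on $s$. We have $0\le w\le1$, and $w\equiv1$ for concentric spheres.

## 3. The Transmetrics of Hovda

Let $\rho(x)=\sum_i|x_i-c_i|^{p_i}$ with all $p_i>0$. Let $\tilde p$ be the harmonic mean of the $p_i$ and $V_p=\mathrm{vol}\{\rho\le1\}$. This is a contour function, and $r=(V_p/v_m)^{1/m}\rho^{1/\tilde p}$.

Let $s$ be an integer, and suppose that each $p_i$ is an even integer or exceeds $s-1/2$. Then $\rho$ is locally in $H^s$, so every function in $C_c^\infty(0,\infty)$ is a profile and $D=(0,\infty)$. If all $p_i$ equal $p$, the variables $B_i=|x_i-c_i|^p/\rho(x)$ have the Dirichlet$(1/p,\dots,1/p)$ law on each level set. The shape weight is then the constant

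$$w=\Big(\frac{v_m}{V_p}\Big)^{1/m}\Big[\mathbb E\Big(\sum_{i=1}^mB_i^{2-2/p}\Big)^s\Big]^{-1/(2s)}.\tag{6}$$

A new kernel is needed even for spheres. For $\rho=|x|$, Hovda's estimator with the uniform kernel is

$$\hat f^{\,\mathrm{unif}}_h(x)=\frac{\#\{i:\big||X_i|-|x|\big|\le e(x)\}}{nv_mh^m},$$

where $e(x)$ is chosen so that the counting region has volume $v_mh^m$.

**Lemma 3.1.** *For the standard normal density there is $c>0$, depending only on $m$, such that $\mathrm{MISE}(\hat f_h^{\,\mathrm{unif}})\ge c\,n^{-(m+4)/(2m+4)}$ for all $n$ and $h$.*

For $m\ge2$, the order of its full MISE is therefore at most 3/4.

## 4. Discussion of the Mean Integrated Squared Error

### 4.1 A Bound for Every Sample Size

For an associated density with profile $g$, let $J(f)=\int_{(0,\infty)^q}g(t)\,dt$. This is finite, for example, for the generalized normal densities of Hovda (2016) and for bounded densities with compact support.

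**Theorem 4.1.** *Let $s\ge1$ be real and let $f\in H^s(\mathbb R^m)$ be a density associated with $q$ contour functions. For all $n$ and $\lambda>0$,*

$$\mathrm{MISE}(\hat f_\lambda)\le\lambda^{-2s}\|f\|_s^2+(2\lambda)^qJ(f)/n.$$

*If $\|f\|_s\le L$ and $J(f)\le J_0<\infty$, the choice $\lambda=(L^2n/J_0)^{1/(2s+q)}$ gives*

$$\mathrm{MISE}(\hat f_\lambda)\le(1+2^q)\,L^{2q/(2s+q)}(J_0/n)^{2s/(2s+q)}.$$

*If $q=1$ and $f\le M$, one may take $J_0=M^{1-1/m}v_m^{-1/m}$.*

For $q=1$ and $s=2$, the bound is $3L^{2/5}(J_0/n)^{4/5}$ whenever $\|\Delta f\|\le L$. It holds for every contour function in every dimension, and no region is left out.

### 4.2 Asymptotic Bias and Variance for One Transmetric

In the rest of section 4, $q=1$, $m\ge2$, $s$ is a positive integer and $\rho$ is any contour function. Put $J_w(f)=\int_0^\infty gw\,dt$ and

$$\beta=\frac{2s}{2s+1},\qquad c_s=\frac{2s^2}{\pi(s+1)(2s+1)},\qquad P_s=(2s+1)^{1-\beta}\Big(\frac{s}{\pi(s+1)}\Big)^{\beta}.$$

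Here $P_s$ is Pinsker's univariate constant. Differentiation shows that

$$\inf_{\kappa>0}\,(\kappa^{-2s}x+c_s\kappa y)=P_sx^{1-\beta}y^\beta\qquad(x,y\ge0).\tag{7}$$

For $0<L,M<\infty$, let $\mathcal F(L,M)$ be the class of densities $f\in\mathcal H$ with $\|f\|_s\le L$ and $f\le M$.

The next lemma counts the degrees of freedom in a shell. It replaces Weyl's law, which is known for singular Riemannian foliations (Lin, Mendes and Radeschi, 2023). Their leaves are smooth and equidistant, whereas our level sets need be neither.

**Lemma 4.1.** *Let $S=\{t_1<r<t_2\}$ with $0<t_1<t_2<\infty$. Fix $a,\delta>0$ and $y\in(0,1]$. Let $N_\lambda(y)$ be the largest dimension of a subspace of the range of $E_{\lambda/a}$ on which*

$$\lambda^{-2s}\int_S|\nabla^su|^2+\delta^2\|u\|^2\le y^{2s}\int_Su^2.\tag{8}$$

*Then $\limsup_{\lambda\to\infty}N_\lambda(y)/\lambda\le(y/\pi)\int_{t_1}^{t_2}w\,dt$.*

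**Lemma 4.2.** *Given $L,M,\varepsilon>0$, there are $a\in(0,1)$, $\lambda_0$ and estimators $\tilde f_\lambda$ of type (1) such that, for all $\lambda\ge\lambda_0$, all $n$ and all $f\in\mathcal F(L,M)$,*

$$\|\mathbb E\tilde f_\lambda-f\|^2\le\lambda^{-2s}\big(\|f-E_{a\lambda}f\|_s^2+\varepsilon\big),\qquad\mathbb E\|\tilde f_\lambda-\mathbb E\tilde f_\lambda\|^2\le\frac\lambda n\big(c_sJ_w(f)+\varepsilon\big).$$

### 4.3 The Exact Minimax Constant

The constant in Hovda's theorem depends on the true density, so we begin with a local statement. Let $\mathcal U(f_0,L,\delta)$ be the class of densities $f\in\mathcal H$ with $\|f-f_0\|_s\le L$ and $\|f-f_0\|_\infty\le\delta$.

**Theorem 4.2.** *Let $m\ge2$, let $s$ be a positive integer and let $\rho$ be any contour function. For every bounded density $f_0\in\mathcal H$ and every $L>0$,*

$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}n^\beta\mathcal R_n(\mathcal U(f_0,L,\delta))=\lim_{\delta\downarrow0}\limsup_{n\to\infty}n^\beta\mathcal R_n(\mathcal U(f_0,L,\delta))=P_sL^{2/(2s+1)}J_w(f_0)^\beta .$$

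*Moreover, $0<J_w(f_0)\le J(f_0)$, with equality on the right for concentric spheres.*

Thus the order $2s/(2s+1)$ is optimal for every contour function that admits a bounded density in $\mathcal H$. Since $J(f_0)$ depends only on the profile, no family of level sets has a larger local constant than concentric spheres with the same profile. For $s=2$, the constant is approximately $0.399\,L^{2/5}J_w(f_0)^{4/5}$. In the setting of (6), it is explicit, because $J_w(f_0)=wJ(f_0)$.

**Theorem 4.3.** *Under the same assumptions on $m$, $s$ and $\rho$, if $\mathcal F(L,M)$ is not empty, then*

$$\lim_{n\to\infty}n^\beta\mathcal R_n(\mathcal F(L,M))=P_s\sup_{f\in\mathcal F(L,M)}\big(L^2-\|f\|_s^2\big)^{1/(2s+1)}J_w(f)^\beta .$$

The factor $L^2-\|f\|_s^2$ appears because the density that produces the variance uses part of the permitted Sobolev norm.

## 5. Proofs

We use the following classical results.

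- **Isoperimetric inequality** (Federer and Fleming, 1960). For compactly supported $u\in W^{1,1}(\mathbb R^m)$, $\int|\nabla u|\ge mv_m^{1/m}\|u\|_{L^{m/(m-1)}}$.
- **Gagliardo–Nirenberg inequality** (Nirenberg, 1959). If $s$ is an integer and $u$ is locally in $H^s\cap L^\infty$, then $\nabla^ju$ is locally in $L^{2s/j}$ for $1\le j\le s$. Consequently, for smooth $\Phi$, the chain rule holds for $\nabla^s\Phi(u)$, and all its terms are locally in $L^2$.
- **Gradients on null sets** (Lieb and Loss, 2001, theorem 6.19). If $u$ is locally in $H^1$ and $A\subset\mathbb R$ is a Borel null set, then $\nabla u=0$ almost everywhere on $u^{-1}(A)$.
- **Van Trees inequality** (Gill and Levit, 1995). Consider a regular one-parameter model with Fisher information at most $\mathcal I$ per observation, and a smooth compactly supported prior with information $\mathcal I_0$. The Bayes quadratic risk for an affine function of the parameter with slope $b$ is at least $b^2/(n\mathcal I+\mathcal I_0)$.

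### Proof of Lemma 2.1

Suppose that $z$ is continuous and locally in $H^1$ on an open set, and vanishes on the relative boundary of an open subset $O$. Then $z1_O$ is locally in $H^1$, with gradient $1_O\nabla z$. Indeed, this is clear for $\operatorname{sign}(z)(|z|-\varepsilon)_+$, which vanishes near that boundary, and we let $\varepsilon\to0$.

For $0<a<b$, put

$$\bar u=g(a)-g(b)+(u-g(a))1_{\{r>a\}}-(u-g(b))1_{\{r>b\}}.$$

This function equals $g(a)-g(b)$ on $\{r\le a\}$ and vanishes on $\{r>b\}$. By the preceding remark, applied on $\{r>0\}$, its gradient is $1_{\{a<r<b\}}\nabla u$. The isoperimetric inequality gives

$$\sigma(a)|g(b)-g(a)|\le\int_{\{a<r<b\}}|\nabla u|=\int_a^b\langle|\nabla u|\rangle\sigma\,dt.$$

So $g$ is locally absolutely continuous, and $|g'|\le\langle|\nabla u|\rangle\le\langle|\nabla u|^2\rangle^{1/2}$ almost everywhere.

Since $\int g^2\sigma<\infty$, we have $g\to0$ along a sequence tending to infinity. As $\sigma$ is nondecreasing,

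$$g(t)^2\sigma(t)\le2\int_t^\infty|gg'|\sigma\le2\|u\|\|\nabla u\|.\qquad\square$$

### Proof of Lemma 2.2

By lemma 2.1, convergence in $\mathcal H$ implies convergence of $g'$ in $L^2(\sigma\,dt)$. Hence $g'=0$ almost everywhere outside $D$.

Each $u\in\mathcal H$ is continuous on $\{r>0\}$. Its classical partial derivatives therefore exist almost everywhere and agree with the weak ones. At almost every $x\in r^{-1}(D)$, choose $j$ with $g_j'(r(x))\ne0$. By continuity of $r$,

$$u_j(x+h)-u_j(x)=\big(g_j'(r(x))+o(1)\big)\big(r(x+h)-r(x)\big)\qquad(h\to0).$$

Taking $h$ along the axes shows that $r$ has partial derivatives at $x$. Preimages of null sets under $r$ are null, so the ordinary chain rule gives $\nabla u=g'(r)\nabla r$ almost everywhere on $r^{-1}(D)$.

Lemma 2.1 now gives $g_j'^2\le g_j'^2\langle|\nabla r|^2\rangle$, which is the first inequality. The second is Jensen's inequality. Finally, $\nabla u_j$ is locally in $L^{2s}$ on $\{r>0\}$, so $|g_j'|^{2s}\langle|\nabla r|^{2s}\rangle$ is finite almost everywhere on $D$. $\square$

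### Proof of Lemma 3.1

For $|x|\le h/2$, the counting region is the ball of radius $h$, so the estimator does not depend on $x$. Since $f(x)=f(0)(1-|x|^2/2+O(|x|^4))$, the squared $L^2$ distance from $f$ to the constants on this set is at least $c\min(h,1)^{m+4}$. This settles all $h$ above a small constant $h_0$.

For $h\le h_0$ and $1\le|x|\le2$, we have $e(x)\le h$, and the counting region has probability between $ch^m$ and $1/2$. The integrated variance is then at least $c/(nh^m)$. Minimizing $h^{m+4}+1/(nh^m)$ gives the result. $\square$

### Proof of Theorem 4.1

Let $E^{(j)}$ be the projection $E_\lambda$ of block $j$, acting on the variable $x_j$. These orthogonal projections commute, and $\mathbb E\hat f_\lambda=\prod_jE^{(j)}f$. For almost every value of the other blocks, $x_j\mapsto f(x)$ is associated and lies in $H^s(\mathbb R^{m_j})$. Apply (3) to these sections. With $\mathsf Ff$ the unitary Fourier transform,

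$$\|f-\mathbb E\hat f_\lambda\|^2\le\sum_j\|f-E^{(j)}f\|^2\le\lambda^{-2s}\int\sum_j|\xi_j|^{2s}|\mathsf Ff(\xi)|^2d\xi\le\lambda^{-2s}\|f\|_s^2 .$$

Let $\sigma_j$ be the function $\sigma$ in dimension $m_j$. By (5), the integrated variance is at most

$$\frac1n\int f(x)\prod_jK_{j,\lambda}(x_j,x_j)\,dx\le\frac{(2\lambda)^q}n\int\frac{f(x)\,dx}{\prod_j\sigma_j(r_j(x_j))}=\frac{(2\lambda)^q}nJ(f).$$

This proves the first bound, and the second follows by substitution.

For the last claim, define $R$ by $Mv_mR^m=1$. The function $(g-M1_{(0,R)})(\sigma-\sigma(R))$ is nonnegative, and $\int(g-M1_{(0,R)})\sigma=0$. Hence $\int g\le MR$. $\square$

### Proof of Lemma 4.1

*Step 1: a univariate count.* For bounded measurable $U,W$ on a bounded interval with left endpoint $t_*$, let $\nu(\lambda)$ be the number of singular values that are at least $1/\lambda$ of the operator $h\mapsto W(t)\int_{t_*}^tUh$ on $L^2$. Then

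$$\limsup_{\lambda\to\infty}\nu(\lambda)/\lambda\le\pi^{-1}\int|UW|.\tag{9}$$

Results of this kind are classical (see Edmunds, Evans and Harris, 1997). We include the argument.

If the interval is cut into $k$ pieces, the operator differs by rank at most $k$ from the direct sum of the corresponding operators on the pieces. For constant $U,W$ on a piece of length $d$, the singular values are $|UW|d/(\pi(j-1/2))$, $j\ge1$. This proves (9) for step functions.

In general, we can cut the interval into at most $2k$ pieces, each carrying at most a fraction $1/k$ of both $\int U^2$ and $\int W^2$. On each piece the norm is at most $\|U\|\|W\|/k$. Hence $\nu(\lambda)\le2\lambda\|U\|\|W\|+2$.

Now write the operator as one with step coefficients, plus two of the same form whose coefficient norms have product at most $\eta^2$. Subadditivity of singular value counts gives

$$\nu(\lambda)\le\nu_{\rm step}\big(\lambda/(1-2\eta)\big)+4\lambda\eta+4 .$$

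Let $\lambda\to\infty$ and then $\eta\to0$ to obtain (9).

*Step 2: reduction to first derivatives.* Let $b$ be continuous and positive on the closure of $S$. Let $S'=\{t_1+\eta\le r\le t_2-\eta\}$, a compact subset of the open set $S$. We claim that, uniformly over the range of $E_{\lambda/a}$,

$$s\lambda^{-2}\int_{S'}b^{s-1}|\nabla u|^2\le\lambda^{-2s}\int_S|\nabla^su|^2+(s-1)\int_Sb^su^2+o(1)\|u\|^2.\tag{10}$$

Choose finitely many $\psi_l\in C_c^\infty(S)$ with $\sum\psi_l^2\le1$, and with equality on $S'$. Take their supports so small that $b^{s-1}$ and $b^s$ vary by at most $\vartheta$ on each. Let $b_l$ be a value of $b$ on the support of $\psi_l$. Young's inequality $sb_l^{s-1}z\le z^s+(s-1)b_l^s$, with $z=|\xi|^2/\lambda^2$, gives

$$sb_l^{s-1}\lambda^{-2}\|\nabla(\psi_lu)\|^2\le\lambda^{-2s}\|\nabla^s(\psi_lu)\|^2+(s-1)b_l^s\|\psi_lu\|^2 .$$

By (4) and Leibniz's rule, $\lambda^{-j}\|\nabla^j(\psi_lu)-\psi_l\nabla^ju\|=O(\lambda^{-1})\|u\|$ for $j\le s$. Summing over $l$ gives (10) with error $(C\vartheta+O(\lambda^{-1}))\|u\|^2$, where $C$ depends only on $a$ and $s$. As $\vartheta$ is arbitrary, (10) follows.

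*Step 3: removing the edges of the shell.* Let $Y$ be a finite-dimensional subspace on which (8) holds. By (5), the positive operator $E_{\lambda/a}1_{S\setminus S'}E_{\lambda/a}$ has trace at most $4\lambda\eta/a$. So $Y$ has a subspace $Y'$ of codimension at most $4\lambda\sqrt\eta/a+1$ on which

$$\int_{S\setminus S'}u^2\le\sqrt\eta\,\|u\|^2\qquad\text{and}\qquad g(t_1+\eta)=0 .$$

For $\sqrt\eta\le\delta^2/2$, (8) gives $\|u\|^2\le2\delta^{-2}\int_{S'}u^2$ on $Y'$. Put

$$F_b=s\langle b^{s-1}|\nabla r|^2\rangle\ \text{ on }D,\qquad G_b=y^{2s}+(s-1)\langle b^s\rangle .$$

Combining (8), (10) and lemma 2.2, we obtain for large $\lambda$ and all $u\in Y'$

$$\lambda^{-2}\int_{t_1+\eta}^{t_2-\eta}1_DF_b\,g'^2\sigma\le\int_{t_1+\eta}^{t_2-\eta}(G_b+C\sqrt\eta)\,g^2\sigma ,\tag{11}$$

where $C$ does not depend on $\eta$ or $\lambda$.

Set $U=1_D(F_b\sigma)^{-1/2}$ and $W=((G_b+C\sqrt\eta)\sigma)^{1/2}$. Both are bounded, because $F_b\ge s\min b^{s-1}$. Since $g'=0$ outside $D$, we can write $g'=Uh$ with $h=0$ outside $D$. The map $u\mapsto h$ is injective on $Y'$, and (11) says that $\|W\int_{t_1+\eta}^{\,\cdot}Uh\|\ge\|h\|/\lambda$. Hence $\dim Y'\le\nu(\lambda)$. Applying (9) and letting $\eta\to0$ gives

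$$\limsup_{\lambda\to\infty}N_\lambda(y)/\lambda\le\pi^{-1}\int_{D\cap(t_1,t_2)}(G_b/F_b)^{1/2}dt.\tag{12}$$

*Step 4: the choice of $b$.* Put $b_*=y^2w(r)^2|\nabla r|^2$ on $r^{-1}(D)$ and $b_*=0$ elsewhere. On $D$ we have $\langle b_*^s\rangle=y^{2s}$. Thus $b_*\in L^s(S)$, and on $D$

$$F_{b_*}=sy^{2s-2}w^{-2},\qquad G_{b_*}=sy^{2s}.$$

For $c>0$, choose continuous $b_j\ge c$ converging to $b_*+c$ in $L^s(S)$ and almost everywhere. Then $G_{b_j}^{1/2}\to G_{b_*+c}^{1/2}$ in $L^2(t_1,t_2)$. On $D$ we have $F_{b_j}\ge sc^{s-1}$, and the conditional Fatou lemma gives $\liminf F_{b_j}\ge F_{b_*}$. So (12) holds with the integrand $(G_{b_*+c}/F_{b_*})^{1/2}$. As $c\to0$, this integrand decreases to $yw$, and dominated convergence completes the proof. $\square$

### Proof of Lemma 4.2

Let $a\in(0,1)$ be small. The constants in the $O$ terms depend only on $m,s,L,M$.

*The partition.* Put $\delta_0=a^{s+1}$. Choose $t_0>0$ so small and $\bar t$ so large that

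$$2a^{-1}\delta_0^{-2}\big(Mt_0+1/\sigma(\bar t)\big)\le a .\tag{13}$$

This is possible because $m\ge2$. For $f\in\mathcal F(L,M)$, lemma 2.1 gives $\int g'^2\sigma\le\|\nabla f\|^2\le M+L^2$. The profiles are therefore equicontinuous on $[t_0,\bar t]$. Choose $t_0<\dots<t_N=\bar t$ so that each profile varies by at most $a/\bar t$ on each piece.

Put $S_0=\{r<t_0\}\cup\{r>t_N\}$, and $S_i=\{t_{i-1}<r<t_i\}$ for $i\ge1$. On the range $\mathcal B$ of $E_{\lambda/a}$, define

$$Q_0(u)=\delta_0^2\|u\|^2,\qquad Q_i(u)=\lambda^{-2s}\int_{S_i}|\nabla^su|^2+\frac{\delta_0^2}N\|u\|^2\quad(i\ge1).$$

*The estimator.* Let $R_i$ be the restriction map from the Hilbert space $(\mathcal B,Q_i)$ to $L^2(S_i)$. Put $\Gamma_i=R_iR_i^*$ and $T_i=(1-\Gamma_i^{-1/2})_+$, so that $T_i$ vanishes on the spectral subspace where $\Gamma_i\le1$. Since $(1-T_i)\Gamma_i(1-T_i)\le1$,

$$\|(1-T_i)R_iu\|^2\le Q_i(u)\qquad(u\in\mathcal B).\tag{14}$$

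Let $T=\bigoplus_iT_i$ on $L^2(\mathbb R^m)$. Then $0\le T\le1$. Let $(h_k)$ be a union of orthonormal bases of the spaces $L^2(S_i)$, and define

$$\tilde f_\lambda=\sum_k\Big(\frac1n\sum_{l=1}^n(Th_k)(X_l)\Big)h_k+(1-T)\hat f_{a\lambda}.\tag{15}$$

The variance bound below shows that the series converges in mean square.

*The bias.* We have $f-\mathbb E\tilde f_\lambda=(1-T)(f-E_{a\lambda}f)$. Write $f-E_{a\lambda}f=u+v$, with $u=(E_{\lambda/a}-E_{a\lambda})f$. Then $\|v\|\le a^s\lambda^{-s}L$ and $\|u\|\le(a\lambda)^{-s}\|u\|_s$. By (14),

$$\|(1-T)u\|^2\le\lambda^{-2s}\|u\|_s^2+2\delta_0^2\|u\|^2\le(1+2a^2)\lambda^{-2s}\|u\|_s^2 .$$

Also $\|u\|_s\le\|f-E_{a\lambda}f\|_s\le L$. The squared bias is thus at most $\lambda^{-2s}(\|f-E_{a\lambda}f\|_s^2+O(a))$.

*The variance.* By the proof of theorem 4.1, the last term of (15) has integrated variance $O(a)\lambda/n$. The series has integrated variance at most $n^{-1}\int f\sum_k(Th_k)^2$. We bound this integral on each $S_i$.

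On $S_0$, we have $T_0h=R_0z$ with $z=R_0^*\Gamma_0^{-1}T_0h\in\mathcal B$, and $Q_0(z)\le\|h\|^2$. By (5), $\sum_k(Th_k)^2\le2\lambda/(a\delta_0^2\sigma(r))$ on $S_0$. Since $\int_{S_0}f/\sigma(r)\le Mt_0+1/\sigma(\bar t)$, (13) bounds the contribution of $S_0$ by $a\lambda$.

For $i\ge1$, the contribution is at most $(\sup_{S_i}f)\operatorname{tr}T_i^2$. The operator $R_i$ is Hilbert–Schmidt by (5). By the min-max principle, the number of eigenvalues of $\Gamma_i$ that are at least $y^{-2s}$ is the number $N_\lambda(y)$ of lemma 4.1, for $S=S_i$ and $\delta=\delta_0/\sqrt N$. Therefore

$$\operatorname{tr}T_i^2=\int_0^12sy^{s-1}(1-y^s)N_\lambda(y)\,dy\le\lambda\Big(c_s\int_{t_{i-1}}^{t_i}w+o(1)\Big).$$

The inequality follows from lemma 4.1 and the reverse Fatou lemma, which applies because $N_\lambda(y)\le N_\lambda(1)=O(\lambda)$.

By the choice of the partition, $\sum_{i\ge1}(\sup_{S_i}f)\int_{t_{i-1}}^{t_i}w\le J_w(f)+a$. Moreover, $J_w(f)\le J(f)=O(1)$. For large $\lambda$, the triangle inequality now bounds the integrated variance of (15) by $(\lambda/n)(c_sJ_w(f)+O(\sqrt a))$. Choosing $a$ small completes the proof. $\square$

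### Proof of Theorem 4.2

The profile $g_0$ of $f_0$ is locally absolutely continuous, nonnegative and not constant. So $\{g_0>0,\ g_0'\ne0\}$ has positive measure. By lemma 2.2, $w>0$ almost everywhere on this set, and $J_w(f_0)>0$. The comparison with $J(f_0)$ follows from $w\le1$.

**Upper bound.** For $\delta\le1$, the local class lies in $\mathcal F(L+\|f_0\|_s,\|f_0\|_\infty+1)$. For its members, splitting the integral at $\delta^{-1/2}$ gives

$$J_w(f)\le J_w(f_0)+\delta^{1/2}+1/\sigma(\delta^{-1/2}).$$

Also $\|f-E_{a\lambda}f\|_s\le L+\|f_0-E_{a\lambda}f_0\|_s=L+o(1)$. Apply lemma 4.2 with $\lambda=\kappa n^{1/(2s+1)}$. Let $n\to\infty$, then $\varepsilon\to0$ and $\delta\to0$, and use (7).

**Lower bound.** We use the van Trees approach to Pinsker's bound (Belitser and Levit, 1995). Since $r$ may be rough, the perturbations are built from elements of $\mathcal H$, which serve as local coordinates.

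*Step 1: local coordinates.* Fix a small $\varepsilon>0$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi\ge1-\varepsilon$.

For almost every $t\in D$ with $g_0(t)>0$, some multiple $u=g\circ r$ of one of the $u_j$ has $g'(t)=1$ and $\langle|\nabla u|^{2s}\rangle(t)=w(t)^{-2s}$. As there are countably many $u_j$, we may assume that $t$ is a Lebesgue point of $g'$, $\langle|\nabla u|^{2s}\rangle$ and $w$. Put $z=g-g(t)$. For all small $d$, the number $z(t+d)/d$ lies to the right of the support of $\chi$, and $I=[t,t+d]$ satisfies

$$\int_I|z'-1|\le\varepsilon d,\qquad\int_I\langle|\nabla u|^{2s}\rangle\sigma\le(1+\varepsilon)\frac{d\,\sigma(t)}{w(t)^{2s}},\qquad\sup_I\frac\sigma{g_0}\le(1+\varepsilon)\frac{\sigma(t)}{g_0(t)},\tag{16}$$

as well as $\int_Ig_0w\le(1+\varepsilon)g_0(t)w(t)d$.

By Vitali's covering theorem, finitely many disjoint intervals $I_i=[t_i,t_i+d_i]$ of this kind carry a fraction at least $1-\varepsilon$ of $\int g_0w$. With $\gamma_i=g_0(t_i)$ and $w_i=w(t_i)$,

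$$J_*:=\sum_i\gamma_iw_id_i\ge(1-2\varepsilon)J_w(f_0).$$

These intervals stay fixed as $n\to\infty$. Constants below may depend on them and on $\varepsilon$, except in the terms $O(\varepsilon)$, where they depend only on $s$. Define $\lambda$ by

$$\lambda^{2s+1}=\frac{2sL^2n}{(1+\varepsilon)^2c_sJ_*}.\tag{17}$$

*Step 2: perturbations and test functions.* An index $k$ specifies an interval $I_i$, a frequency $\omega_k\in(2\pi/d_i)\mathbb N$, and one of the two functions $\mathrm{cs}_k(z)=\cos\omega_kz$ or $\sin\omega_kz$. We use the indices for which $y_k:=\omega_k/(\lambda w_i)$ lies in $[\varepsilon,1)$. There are $O(\lambda)$ of them, and for continuous $F$,

$$\sum_k\gamma_iF(y_k)=\frac{\lambda J_*}\pi\int_\varepsilon^1F(y)\,dy+o(\lambda).\tag{18}$$

We omit $i$ when working on one interval. Let $I'$ consist of the points of $I$ at which $z$ exceeds all its earlier values on $I$, $0<z<d$, and $0<z'<\infty$. Then $z$ is injective on $I'$. An absolutely continuous function maps null sets and the set $\{z'=0\}$ to null sets. Considering first hitting times, we see that $z(I')$ covers almost all of the support of $\chi(\cdot/d)$.

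Define functions $\varphi_k$ and $e_k$ on $\mathbb R^m$ by composing with $r$, respectively,

$$\Big(\frac2{d\,\sigma(t)}\Big)^{1/2}\chi(z/d)\,\mathrm{cs}_k(z)1_I\qquad\text{and}\qquad\Big(\frac{2z'}{d\,\sigma}\Big)^{1/2}\mathrm{cs}_k(z)1_{I'} .$$

In the shell $r^{-1}(I)$, the function $\varphi_k$ is a smooth function of $u$, and it vanishes near the two bounding level sets. Hence $\varphi_k\in\mathcal H$.

The substitution $z$ on $I'$ gives $\|\sum b_ke_k\|^2\le\sum b_k^2$ for all real $b_k$. By duality,

$$\sum_k(F,e_k)^2\le\|F\|^2\qquad(F\in L^2).\tag{19}$$

This also holds when the sum runs over all frequencies, so $(f_0,e_k)\to0$ as $\omega_k\to\infty$.

Use the same substitution, (16), the monotonicity of $\sigma$, and $|\sqrt{z'}-z'|\le|z'-1|$ on $I'$. Uniformly over our indices,

$$(\varphi_k,e_k)\ge\frac2d\int_0^d\chi(z/d)\,\mathrm{cs}_k(z)^2dz-2\varepsilon\ge1-3\varepsilon-o(1).\tag{20}$$

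On the whole of $I$, the substitution formula gives $\int_I\chi(z/d)^2\mathrm{cs}_k(z)^2z'\le d/2$. So, by (16),

$$\int\varphi_k^2/f_0\le(1+\varepsilon)(1+2\varepsilon)/\gamma_i .\tag{21}$$

*Step 3: the Bayes risk.* Let the $\zeta_k$ be independent, with a common smooth, symmetric and compactly supported density of variance one and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do. Put

$$\theta_k=\tau_k\zeta_k,\qquad\tau_k^2=\frac{\gamma_i}n(y_k^{-s}-1),\qquad f_\theta=f_0+\sum_k\theta_k(\varphi_k-\mu_kf_0),\qquad\mu_k=\int\varphi_k .$$

The $\varphi_k$ and $\mu_k$ are uniformly bounded, and $f_0$ is bounded below on the shells. Also $\sum|\theta_k|=O(\lambda n^{-1/2})\to0$. Hence $|f_\theta-f_0|\le o(1)f_0$ uniformly. For large $n$, every $f_\theta$ is therefore a density in $\mathcal H$ with $\|f_\theta-f_0\|_\infty\le\delta$.

The Fisher information for $\theta_k$ is at most

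$$(1+o(1))\int(\varphi_k-\mu_kf_0)^2/f_0\le(1+o(1))\int\varphi_k^2/f_0 .$$

By (20), $(f_\theta,e_k)$ is affine in $\theta_k$ with slope at least $1-3\varepsilon-o(1)$. Apply the van Trees inequality to this functional, conditionally on the other coordinates, and sum over $k$ using (19). By (21), (18) and (17), every estimator $\bar f$ satisfies, for large $n$,

$$\begin{aligned}\mathbb E\|\bar f-f_\theta\|^2&\ge(1-O(\varepsilon))\sum_k\frac1{n/\gamma_i+\tau_k^{-2}}=\frac{1-O(\varepsilon)}n\sum_k\gamma_i(1-y_k^s)\\&\ge(1-O(\varepsilon))\frac{s\lambda J_*}{\pi(s+1)n}\ge(1-O(\varepsilon))P_sL^{2/(2s+1)}(J_*/n)^\beta .\end{aligned}\tag{22}$$

Here the expectation includes the prior.

*Step 4: the Sobolev constraint.* We show that $\mathbb P(\|f_\theta-f_0\|_s>L)\to0$. The term $(\sum\theta_k\mu_k)f_0$ tends to zero uniformly in $H^s$, so it suffices to consider $\sum\theta_k\varphi_k$.

On one shell, put $Z=u-g(t)$ and $\Theta=\sum\theta_k\mathrm{cs}_k$, where the sum is over the indices of that shell. The chain rule gives

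$$\nabla^s\sum_k\theta_k\varphi_k=\Big(\frac2{d\,\sigma(t)}\Big)^{1/2}\chi(Z/d)\,\Theta^{(s)}(Z)\,(\nabla u)^{\otimes s}+\mathrm{Rem}.$$

Here $|\mathrm{Rem}|$ is at most a fixed $L^2$ function times $\sum_{j<s}|\Theta^{(j)}(Z)|$. For $j<s$, we have $\mathbb E\,\Theta^{(j)}(z)^2=O(\lambda^{2j+1}/n)=O(\lambda^{-2})$, uniformly in $z$. Thus $\mathbb E\|\mathrm{Rem}\|^2\to0$.

The squared norm of the leading term is $Y_i=\int(\Theta^{(s)})^2d\nu_i$. The measure $\nu_i$ is the image under $Z$ of $2(d\,\sigma(t))^{-1}\chi(Z/d)^2|\nabla u|^{2s}dx$ on the shell. It does not depend on $n$, and its mass is at most $2(1+\varepsilon)w_i^{-2s}$ by (16). It is absolutely continuous, because $\nabla u$ vanishes almost everywhere on preimages of null sets.

The sine and cosine of one frequency have the same prior variance, so $\mathbb E\,\Theta^{(s)}(z)^2=\frac12\sum\tau_k^2\omega_k^{2s}$. Since $\pi^{-1}\int_0^1y^s(1-y^s)\,dy=c_s/(2s)$, equations (18) and (17) give

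$$\mathbb E\sum_iY_i\le(1+\varepsilon)\frac{\lambda^{2s}}n\sum_k\gamma_iy_k^s(1-y_k^s)\le\frac{L^2}{1+\varepsilon}+o(1).$$

Furthermore, $Y_i=\sum_{k,l}a_{kl}\zeta_k\zeta_l$ with

$$|a_{kl}|\le C\lambda^{-1}\big(|\hat\nu_i(\omega_k-\omega_l)|+|\hat\nu_i(\omega_k+\omega_l)|\big),$$

where $\hat\nu_i$ is the Fourier transform. There are $O(\lambda^2)$ pairs, and only $O(\lambda)$ of them have $|\omega_k-\omega_l|$ below any fixed bound. The Riemann–Lebesgue lemma gives $\operatorname{Var}Y_i\le C\sum a_{kl}^2\to0$. Since the shells are disjoint, Chebyshev's inequality proves the claim.

*Step 5: restriction to the class.* Independence and boundedness of the centered $\zeta_k$ give $\mathbb E\|f_\theta-f_0\|^4\le C(\lambda/n)^2$. For $A\ge1$, let $\Omega$ be the event that $f_\theta\in\mathcal U(f_0,L,\delta)$ and $\|f_\theta-f_0\|^2\le A\lambda/n$. Then $\mathbb P(\Omega^c)\le C/A^2+o(1)$.

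Given an estimator $\hat f$, let $\bar f$ be its projection onto the $L^2$ ball with center $f_0$ and squared radius $A\lambda/n$. On $\Omega$, the projection does not increase the loss. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|\bar f-f_\theta\|^21_{\Omega^c}\big]\le\frac\lambda n\Big(2A\,\mathbb P(\Omega^c)+C\,\mathbb P(\Omega^c)^{1/2}\Big)\le\frac\lambda n\Big(\frac{C'}A+o(1)\Big).$$

The maximal risk of $\hat f$ over $\mathcal U(f_0,L,\delta)$ is therefore at least the right side of (22) minus this quantity. Note that $\lambda/n$ is a constant multiple of $n^{-\beta}$. Let $n\to\infty$, then $A\to\infty$, and then $\varepsilon\to0$. This proves the lower bound for every $\delta>0$. $\square$

### Proof of Theorem 4.3

Write $\mathcal F=\mathcal F(L,M)$. This class is convex and bounded in $H^s$.

**Lower bound.** Let $f_0\in\mathcal F$ and $L'>0$ satisfy $L'^2+\|f_0\|_s^2<L^2$. Suppose first that $\|f_0\|_\infty<M$. For $f\in\mathcal U(f_0,L',\delta)$, we have $\|f-f_0\|^2\le2\delta$ and $\|f-f_0\|_s\le L'$. Splitting at a fixed large frequency shows that $(\nabla^sf_0,\nabla^s(f-f_0))\to0$ uniformly as $\delta\to0$. Hence $\mathcal U(f_0,L',\delta)\subset\mathcal F$ for small $\delta$, and theorem 4.2 applies.

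If $\|f_0\|_\infty=M$, consider $f_0(2-f_0/M)$. It belongs to $\mathcal H$, because $H^s\cap L^\infty$ is an algebra, and it lies between $0$ and $M$. Its integral exceeds one, because the continuous profile takes values strictly between $0$ and $M$. Normalizing gives a density $f_1\in\mathcal H$ with $\|f_1\|_\infty<M$. Apply the first case to $(1-\eta)f_0+\eta f_1$ and let $\eta\to0$.

Taking the supremum over $L'$ and $f_0$ gives the lower bound.

**Upper bound.** Fix $\kappa>0$ and put

$$\Phi_\mu(f)=\kappa^{-2s}\big(L^2-\|E_\mu f\|_s^2\big)+c_s\kappa J_w(f).$$

Let $\Phi(f)$ be the same expression with $\|f\|_s$ in place of $\|E_\mu f\|_s$. Since $\|f-E_\mu f\|_s^2=\|f\|_s^2-\|E_\mu f\|_s^2$, lemma 4.2 with $\lambda=\kappa n^{1/(2s+1)}$ gives

$$\limsup_nn^\beta\mathcal R_n(\mathcal F)\le\lim_{\mu\to\infty}\sup_{\mathcal F}\Phi_\mu .$$

We show that the right side is at most $\sup_{\mathcal F}\Phi$. Choose $\mu_j\to\infty$ and $f_j\in\mathcal F$ such that $\Phi_{\mu_j}(f_j)$ tends to this limit. Pass to a subsequence along which $J_w(f_j)$ converges and $f_j$ converges weakly in $\mathcal H$ to some $f_\infty$. For each fixed $\mu$, $\liminf\|E_{\mu_j}f_j\|_s\ge\|E_\mu f_\infty\|_s$. Hence this lower limit is at least $\|f_\infty\|_s$.

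By Mazur's lemma, there are convex combinations $\bar f_j$ of $f_j,f_{j+1},\dots$ that converge to $f_\infty$ in $H^s$. They belong to $\mathcal F$, and $J_w(\bar f_j)$ has the same limit as $J_w(f_j)$. Thus

$$\lim\Phi_{\mu_j}(f_j)\le\lim\Phi(\bar f_j)\le\sup_{\mathcal F}\Phi .$$

Finally, let $\mathcal C\subset\mathbb R^2$ be the closure of the set of pairs $(x,J_w(f))$ with $f\in\mathcal F$ and $0\le x\le L^2-\|f\|_s^2$. It is compact and convex. The function $\kappa^{-2s}x+c_s\kappa y$ is convex in $\kappa$ and linear in $(x,y)$. By the minimax theorem of Sion (1958) and (7),

$$\limsup_nn^\beta\mathcal R_n(\mathcal F)\le\inf_{\kappa>0}\max_{\mathcal C}(\kappa^{-2s}x+c_s\kappa y)=\max_{\mathcal C}P_sx^{1-\beta}y^\beta .\qquad\square$$

## 6. Conclusion

For bounded densities in $H^2$ with one known contour function, the order 4/5 holds for the full MISE in every dimension. The uniform transmetric kernel does not attain it when $m\ge2$, but the spectral kernel does. With smoothness $s\ge1$ and $q$ transmetrics, the order $2s/(2s+q)$ is attained whenever the profile is integrable.

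For one transmetric, integer $s$, $m\ge2$ and bounded densities, the exact minimax constant has been determined. The level sets enter the local constant only through the shape weight, which the isoperimetric inequality bounds by its value for spheres.

Our estimators use the level sets and the parameters of the class. Estimating these from data, computing the kernels, and finding the exact constant for $q>1$ are not treated here.
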